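# What the Maximum von Neumann Entropy Principle Imputes: Spectral Shrinkage and a Phase Transition in Kernel Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum von Neumann entropy (Max-VNE) principle completes a partially observed kernel matrix by choosing the positive semidefinite completion of largest entropy. The rule has a minimax justification, but the values it assigns to the missing entries have not been identified. We determine these values when each entry of an $n\times n$ matrix is observed with probability $p=d/n$. For kernels with a ridge and small effective dimension, the completion shrinks the spectrum through an explicit Lambert $W$ map, which gives its error with the exact constant. For weak similarities it soft-thresholds the spectrum, and below a sharp threshold it imputes zero to leading order. When $d\gg\log^2n$, the threshold is $d=\log(1/p)\,e^{S_\infty}$. When $1\ll d\ll\log^2 n$ and the kernel satisfies a balance condition, it is $d=4e^{S_2}$. Here $S_\infty$ and $S_2$ are Rényi entropies of the true kernel. A ratio of Bessel functions describes the crossover between the two laws.

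## 1 Introduction

A kernel matrix $K$ with unit diagonal defines a density matrix $\rho_K=K/n$. Its von Neumann entropy (VNE),
$$S(\rho_K)=-\mathrm{Tr}(\rho_K\log\rho_K),$$
measures the diversity of the data and is the logarithm of the Vendi score [1]. When only the entries in a set $\Omega$ are known, Wu and Farnia [2] propose the completion
$$\rho^\star=\arg\max_{\rho\in\Gamma_\Omega}S(\rho),\qquad \Gamma_\Omega=\{\rho\succeq0:\ \mathrm{Tr}\rho=1,\ \rho_{ij}=K_{ij}/n\text{ on }\Omega\}.\tag{1}$$
They interpret it as the equilibrium of a minimax game and use completed kernels for spectral clustering.

The game explains the choice of $\rho^\star$ without describing it. Clustering needs a few large eigenvalues, while entropy favors a flat spectrum. We therefore ask: *what does the Max-VNE principle put in the missing entries?*

We show that for a random mask it returns the true kernel with a specific shrinkage applied to the eigenvalues. A completion can reproduce an observed similarity in two ways. It can use a large eigenvalue, which extends the similarity to unobserved pairs but has a logarithmic entropy cost per unit of trace. It can also perturb the many small eigenvalues, which fits the observed entry and predicts almost nothing else. The shrinkage is the optimal division between the two.

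Our first theorem computes this division by a nonasymptotic formula, which covers a fixed observed fraction such as the 10% used in [2]. Our second theorem treats similarities of the critical size, at all sampling rates with $d\to\infty$ and $p\to0$. There Max-VNE reduces to nuclear norm regularization, even though all completions have the same nuclear norm. The loss function is the Cramér transform of the semicircle law. Finally, we apply the results to cosine, Gaussian and cluster kernels, and show that the order-2 Rényi objective can give a very different completion.

## 2 Related Work

Entropy-based matrix completion goes back to Dempster's maximum determinant rule [3]. For constant entries on a regular graph of large girth, Csikvári and Szegedy [4] show that this rule has a transition at correlation $1/(d-1)$. The von Neumann analogue produces matrices with a sparse logarithm, whose algebraic and statistical properties are studied by Pavlov [5] and Zwiernik [6]. These works do not describe the VNE completion of a large randomly masked matrix.

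The closest statistical work is Koltchinskii's analysis of least squares with a VNE penalty [7]. It gives oracle inequalities with unspecified constants, and we follow it in passing from optimality to relative entropy and Hellinger bounds. Max-norm bounds [8] imply that every completion has vanishing mean squared error as $d\to\infty$. Nuclear norm minimization recovers incoherent low-rank matrices exactly [9], now at the optimal order of sampling [10]. A link between spectral entropy and the nuclear norm appears in the study of mirror descent [11], and the Lambert form of the proximal map of the VNE is known [12].

Our proofs for sparse masks draw on semidefinite programming over random graphs, where the constant $2\sqrt d$ is familiar [13]. We borrow the use of polynomials in the adjacency matrix as primal solutions from [14], and of Ihara–Bass dual witnesses from [15]. The required nonbacktracking estimate is from [16]. To our knowledge, no earlier work identifies the Max-VNE completion itself, its exact error, or its transition.

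## 3 Preliminaries

### 3.1 Kernels and Entropies

A *normalized kernel matrix* is a real positive semidefinite matrix with unit diagonal. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\circ$ for the entrywise product. Scalar functions act on matrices through their eigenvalues. The Rényi entropies that we use are $S_2(\rho)=-\log\|\rho\|_F^2$ and $S_\infty(\rho)=-\log\|\rho\|$.

The letters $c,C$ denote positive constants, and "whp" means with probability tending to one.

### 3.2 Random Masks

Let $\omega$ be a symmetric matrix with $\omega_{ii}=1$ and independent Bernoulli$(p)$ entries above the diagonal, where $0<p<1$. Put
$$\Omega=\{(i,j):\omega_{ij}=1\},\qquad d=np,\qquad \Xi=\omega/p-\mathbf 1\mathbf 1^\top .$$
A *completion* is a positive semidefinite matrix that agrees with $K$ on $\Omega$. The maximizer in (1) is unique by strict concavity, and we write $K^\star=n\rho^\star$. Thus $\|\rho^\star-\rho_K\|_F$ is the root mean square error of the entries of $K^\star$.

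We use Schur's inequality
$$\|A\circ Y\|\le\|A\|\max_i|a_i|\max_j|b_j|\qquad\text{if }Y_{ij}=\langle a_i,b_j\rangle.\tag{2}$$
For $d\ge\log n$, [17, Theorem 5.2] gives
$$\|\Xi\|\le Cn/\sqrt d\quad\text{with probability at least }1-1/n.\tag{3}$$

### 3.3 The Semicircle Law

Let $\mu$ be the semicircle law on $[-2,2]$, with moments $\mu_k$. Define
$$\psi(\beta)=\log\int e^{\beta x}d\mu(x),\qquad \Phi(m)=\sup_{\beta\ge0}\{\beta m-\psi(\beta)\}.$$
In terms of modified Bessel functions, $\psi'(\beta)=2\mathcal I_2(2\beta)/\mathcal I_1(2\beta)$. This function increases strictly from $0$ to $2$. Near zero, $\psi'(\beta)\sim\beta$ and $\Phi(m)\sim m^2/2$.

## 4 The Max-VNE Completion

### 4.1 Lambert Shrinkage

Suppose $K\succeq tI$ with $t>0$, and put $\theta=(1-p)/p$. Define the matrix $h\succeq0$ as a function of $K$, and its effective dimension $r$, by
$$e^h+\theta h=K/t,\qquad r=n\max_ih_{ii}.\tag{4}$$
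An eigenvalue $x$ of $K/t$ corresponds to the eigenvalue $\theta W_0(e^{x/\theta}/\theta)$ of $e^h$, where $W_0$ is Lambert's function. Let $\rho^\circ=K^\circ/n$, where
$$K^\circ_{ij}=\begin{cases}K_{ij},&(i,j)\in\Omega,\\ K_{ij}-\dfrac tp\,h_{ij},&(i,j)\notin\Omega.\end{cases}$$

**Theorem 1 (Lambert Shrinkage).** *There is a universal constant $C$ with the following property. Let $K\succeq tI$ be a normalized kernel matrix, and let $d\ge C(r^2+\log n)$. With probability at least $1-C/n$, the matrix $K^\circ$ is a completion and*
$$\|\rho^\star-\rho^\circ\|_1\le\frac{Cr^2(\log n)^{1/2}}{d},\qquad \|\rho^\star-\rho^\circ\|_F\le\frac{Cr^2(\log n)^{3/4}}{d^{5/4}}.$$

*Proof.* See Appendix A.1. ∎

**Corollary 1 (Exact Error).** *Fix $t\in(0,1)$ and $c>0$. Let $K=tI+(1-t)K_0$, where $K_0$ is a normalized kernel matrix with $\|K_0\|\ge cn$. If $p\le1-c$ and $d\ge\max(r^8,\log n)$, then as $n\to\infty$,*
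$$\|\rho^\star-\rho_K\|_F=(1+o_P(1))\,\frac{t\sqrt{1-p}}{d}\,\|h\|_F .$$

*Proof.* See Appendix A.1. ∎

### 4.2 Soft Thresholding at the Critical Scale

We next consider similarities weak enough that the shrinkage is comparable to the signal. Let
$$K=(1-s)I+sK_0,\qquad \rho_0=K_0/n,\qquad \Lambda=s\rho_0,\qquad \ell=\log(1/p),\tag{5}$$
where $K_0$ is a deterministic normalized kernel matrix of any rank. All of these depend on $n$. Matrices of approximately this form arise when a Gaussian kernel is applied to data with high-dimensional noise [18].

**Definition 1.** The sequence $K_0$ is *balanced* if $\max_i|n(\rho_0^k)_{ii}-\mathrm{Tr}\rho_0^k|\to0$ for every fixed integer $k\ge2$.

For $\tau>0$, put
$$L=(\Lambda-\tau I)_+,\qquad R=\Lambda-L=\min(\Lambda,\tau),\qquad \beta=\frac{\ell\|R\|_F}{\tau\sqrt d}.$$
We fix $\tau$ by the equation
$$\sqrt d\,\|R\|_F=\psi'(\beta).\tag{6}$$
The left side minus the right side is continuous and strictly increasing in $\tau$, negative near $0$ and positive near $\infty$. Hence the solution exists and is unique.

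**Theorem 2 (Max-VNE as Soft Thresholding).** *In (5), let $d\to\infty$, $p\to0$, $\|K_0\|\ge cn$ and $s\asymp\min(d^{-1/2},\ell/d)$. Assume that $d/\log^2n\to\infty$ or that $K_0$ is balanced. Then*
$$\Big\|\rho^\star-\frac In-(\Lambda-\tau I)_+\Big\|_F=o_P(s).$$
*Moreover, $S(\rho^\star)=\log n-J+o_P(s\ell)$, where*
$$J=\min_{L'\succeq0}\Big\{\ell\,\mathrm{Tr}L'+\Phi\big(\sqrt d\,\|\Lambda-L'\|_F\big)\Big\},\tag{7}$$
*and this minimum is attained at $L=(\Lambda-\tau I)_+$.*

*Proof.* See Appendices A.2–A.5. ∎

### 4.3 The Phase Transition

The true off-diagonal entries in Theorem 2 have root mean square of order $s$. Call the completion *blank* if its imputed entries have root mean square $o_P(s)$.

**Corollary 2 (Two Threshold Laws).** *Under the assumptions of Theorem 2:*

1. *If $d\gg\log^2n$, then $\tau\sim\ell/d$. The completion is blank if and only if $\limsup d\,e^{-S_\infty(\rho_K)}/\ell\le1$.*
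2. *If $d\ll\log^2n$, the completion is blank if and only if $\limsup d\,e^{-S_2(\rho_K)}\le4$. Furthermore,*
$$\|\rho^\star-\rho_K\|_F=(1+o_P(1))\min\{\|\Lambda\|_F,\ 2/\sqrt d\}.$$

*Proof.* See Appendix A.6. ∎

Above the second threshold, the error is $2/\sqrt d$ regardless of the spectrum. The blank phase is not caused by a lack of information: if $s$ is known, completing $K_0$ instead gives error $o_P(s)$ by [8].

We do not treat bounded $d$, or unbalanced kernels when $d=O(\log^2n)$.

## 5 Applications to Machine Learning

### 5.1 Cosine and Gaussian Kernels with a Ridge

Let $K_0$ have fixed rank $k$, with all nonzero eigenvalues of order $n$. An example is a cosine kernel on well-spread $k$-dimensional embeddings. If $d\gg\log n$, the nonzero eigenvalues of $h$ are $(1+o(1))\log n$. Hence $h\preceq C(\log n)K_0/n$ and $r=O(\log n)$. For $d\ge C\log^8n$, Corollary 1 gives the error
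$$(1+o_P(1))\,t\sqrt{k(1-p)}\ \frac{\log n}{np}.$$

For a Gaussian kernel of fixed bandwidth on independent uniform points of $[0,1]^k$, we have $r=O(\log^{2k+1}n)$ whp (Appendix A.6). Corollary 1 then applies from polylogarithmic $d$ up to constant $p$.

### 5.2 Weak Clusters

Take a fixed number $k$ of equal clusters, with similarity $s$ within clusters and $0$ between them. This kernel is balanced, and $\Lambda$ has $k$ nonzero eigenvalues, all equal to $s/k$. Solving (6) shows that, up to $o_P(s)$ in root mean square, Max-VNE imputes $0$ between clusters and
$$\Big(s-2\sqrt{k/d}\ \frac{\mathcal I_2(2\ell\sqrt{k/d})}{\mathcal I_1(2\ell\sqrt{k/d})}\Big)_+$$
within them. The amount subtracted passes from $2\sqrt{k/d}$ to $k\ell/d$ as $d$ crosses $\log^2n$. Continuous rotation-invariant kernels on uniform points of a sphere are also balanced (Appendix A.6).

### 5.3 The Order-2 Objective

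The main completion experiments in [2] maximize $S_2$ over a low-rank factorization. We do not analyze the rank constraint. Without it, the two entropies are not interchangeable.

**Proposition 1.** *There is a universal $c>0$ such that, in (5), if $d\ge\log n$ and $s\le c/\sqrt d$, then whp the maximizer of $S_2$ on $\Gamma_\Omega$ sets every missing entry to zero.*

*Proof.* See Appendix A.6. ∎

For example, let $d\gg\log^2n$ and $s=a\ell/d$ with a large constant $a$. The order-2 rule imputes zeros. By Theorem 2 and $\|R\|_F^2\le\tau s$, Max-VNE has relative error $O(a^{-1/2})$.

## References

[1] D. Friedman, A. B. Dieng. The Vendi score. *TMLR*, 2023.

[2] Y. Wu, F. Farnia. The maximum von Neumann entropy principle: theory and applications in machine learning. arXiv:2602.02117.

[3] A. P. Dempster. Covariance selection. *Biometrics*, 1972.

[4] P. Csikvári, B. Szegedy. On Sidorenko's conjecture for determinants and Gaussian Markov random fields. arXiv:1801.08425.

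[5] D. Pavlov. Logarithmically sparse symmetric matrices. arXiv:2301.10042.

[6] P. Zwiernik. Entropic covariance models. arXiv:2306.03590.

[7] V. Koltchinskii. Von Neumann entropy penalization and low rank matrix estimation. *Ann. Statist.*, 2011.

[8] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

[9] E. Candès, B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

[10] H. Yan et al. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

[11] F. Wu, P. Rebeschini. Implicit regularization in matrix sensing via mirror descent. *NeurIPS*, 2021.

[12] A. Benfenati, E. Chouzenoux, J.-C. Pesquet. Proximal approaches for matrix optimization problems. *Signal Processing*, 2020.

[13] A. Montanari, S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. arXiv:1504.05910.

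[14] J. Banks, R. Kleinberg, C. Moore. The Lovász theta function for random regular graphs and community detection in the hard regime. *SIAM J. Comput.*, 2019.

[15] Z. Fan, A. Montanari. How well do local algorithms solve semidefinite programs? arXiv:1610.05350.

[16] F. Benaych-Georges, C. Bordenave, A. Knowles. Spectral radii of sparse random matrices. arXiv:1704.02945.

[17] J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.

[18] N. El Karoui. On information plus noise kernel random matrices. *Ann. Statist.*, 2010.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## Appendix A: Proofs

### A.1 Proofs of Theorem 1 and Corollary 1

Put $\nu=n\sqrt{(\log n)/d}$, and let $k_j$ be the columns of $K^{1/2}$, which are unit vectors. With probability at least $1-C/n$, (3) holds and, for every $i$,
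$$\Big|\sum_j\Xi_{ij}h_{ij}\,h^{1/2}e_j\Big|\le C\nu(r/n)^{3/2},\qquad \Big\|\sum_j\Xi_{ij}k_jk_j^\top\Big\|\le C\nu.\tag{8}$$
To see this, divide the first sum by $(r/n)^{3/2}$. In both sums, every term then has norm at most $1/p$. The terms with $j\ne i$ are independent and centered, with variance parameter at most $n/p$. Matrix Bernstein [19] bounds each sum by $C(\sqrt{n\log n/p}+\log n/p)\le C\nu$, except with probability $n^{-3}$. We work on this event.

**Lemma 1.** *Any two completions $X,X'$ with $X'\preceq2K$ satisfy*
$$\|X-X'\|_F^2\le C\nu\,\|X^{1/2}-X'^{1/2}\|_F^2.$$

*Proof.* Let $b_i$ be the columns of $X'^{1/2}$ and $a_i$ those of $X^{1/2}-X'^{1/2}$. Then $|b_i|=1$ and $|a_i|\le2$. Since $X=X'$ on $\Omega$ and $\Xi=-1$ elsewhere,
$$\|X-X'\|_F^2=-\sum_{i,j}\Xi_{ij}\big(\langle a_i,b_j\rangle+\langle b_i,a_j\rangle+\langle a_i,a_j\rangle\big)^2.$$
Expand the square. Apart from $\langle a_i,b_j\rangle^2$ and $\langle b_i,a_j\rangle^2$, each product has the form $\langle y_i,z_j\rangle$, where $y_i,z_i$ are tensor products of norm at most $2|a_i|$. Each such product contributes at most $4\|\Xi\|\sum_i|a_i|^2$.

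Each of the two remaining terms contributes $-\sum_ia_i^\top(\sum_j\Xi_{ij}b_jb_j^\top)a_i$. We have $b_j=X'^{1/2}K^{-1/2}k_j$ and $\|X'^{1/2}K^{-1/2}\|^2\le2$. So (8) bounds this contribution by $C\nu\sum_i|a_i|^2$. ∎

*Proof of Theorem 1.* Put $M=e^h\succeq I$ and $W=\Xi\circ h$. By (4), $K^\circ=t(M+W)$. By (2) and (3), $\|W\|\le Cr/\sqrt d\le1/2$. Hence $0\prec K^\circ\preceq2K$, and $K^\circ$ is a completion.

Let $\Delta=\rho^\star-\rho^\circ$ and $Z=\log(M+W)-h-W$. The matrix
$$\log\rho^\circ-Z=\log(t/n)I+\omega\circ h/p$$
is supported on $\Omega$, where $\Delta$ vanishes. Since $S(\rho^\star)\ge S(\rho^\circ)$, the quantum relative entropy satisfies
$$D(\rho^\star\Vert\rho^\circ)\le-\langle\Delta,\log\rho^\circ\rangle=-\langle\Delta,Z\rangle.\tag{9}$$

With $G_u=(M+uI)^{-1}$, the resolvent identity gives
$$\log(M+W)-h=\int_0^\infty\Big(G_uWG_u-G_uW(M+W+uI)^{-1}WG_u\Big)du.$$
The integral of the second term has norm at most $\|W\|^2$. In the first term, write $G_u=(I-P_u)/(1+u)$, where $P_u=(M-I)G_u$. Then $0\preceq P_u\preceq I-e^{-h}\preceq\min(h,1)$, and $Z=Z_1+Z_2$ with
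$$Z_1=\int_0^\infty\frac{P_uWP_u-P_uW-WP_u}{(1+u)^2}\,du,\qquad\|Z_2\|\le Cr^2/d.$$

Apply (2) to the factorizations
$$(P_uW)_{ij}=\langle P_u^{1/2}e_i,P_u^{1/2}We_j\rangle,\qquad (P_uWP_u)_{ij}=\langle P_ue_i,WP_ue_j\rangle.$$
Here $|P_ue_i|\le|P_u^{1/2}e_i|\le\sqrt{r/n}$, and $|P_u^{1/2}We_j|\le|h^{1/2}We_j|$ is bounded in (8). We obtain $\|\Xi\circ Z_1\|\le Cr^2\sqrt{\log n}/d$.

Because $\Delta=-\Xi\circ\Delta$, we have $\langle\Delta,Z_1\rangle=-\langle\Delta,\Xi\circ Z_1\rangle$. Thus (9) yields
$$D(\rho^\star\Vert\rho^\circ)\le\epsilon\|\Delta\|_1,\qquad\epsilon=Cr^2\sqrt{\log n}/d.$$
Pinsker's inequality gives $\|\Delta\|_1\le2\epsilon$, and hence $D(\rho^\star\Vert\rho^\circ)\le2\epsilon^2$. Finally, the Hellinger bound $\|\sqrt\rho-\sqrt\sigma\|_F^2\le D(\rho\Vert\sigma)$ and Lemma 1 give $\|\Delta\|_F^2\le C(\nu/n)\epsilon^2$. ∎

*Proof of Corollary 1.* With $x=\|K\|/t\gtrsim n$, equation (4) gives
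$$r\ge\|h\|_F\ge\min(\log(x/2),\,px/2)\gtrsim\log n.$$
So Theorem 1 applies for large $n$, and its Frobenius bound is $O((\log n)^{3/4}/d)=o(\|h\|_F/d)$. Also,
$$\rho_K-\rho^\circ=(t/d)(\mathbf 1\mathbf 1^\top-\omega)\circ h.$$
Since $|h_{ij}|\le r/n$, Chebyshev's inequality gives $\|(\mathbf 1\mathbf 1^\top-\omega)\circ h\|_F^2=(1-p)\|h\|_F^2+O_P(r^2/n)$, and $r^2/n\le1$. ∎

### A.2 Setup for Theorem 2

Let $f(x)=x\log x-x+1\ge0$ and $F(X)=\mathrm{Tr}f(X)$. Every completion satisfies $F(X)/n=\log n-S(X/n)$, so $K^\star$ minimizes $F$. Convexity gives, for $B,P\succeq0$ and symmetric $H$,
$$F(B+P)\le F(B)+\mathrm{Tr}P\cdot\log\|B+P\|,\tag{10}$$
$$F(B)\ge\langle H,B\rangle-\mathrm{Tr}(e^H-I).\tag{11}$$

Write $m=\sqrt d\|R\|_F=\psi'(\beta)$ and $Y=\ell R/\tau$. Then $Y\preceq\ell I$, $\|Y\|_F=\beta\sqrt d$ and $YL=\ell L$. The objective in (7) is at least
$$\ell\,\mathrm{Tr}L'+\langle Y,\Lambda-L'\rangle-\psi(\beta)\ \ge\ \langle Y,\Lambda\rangle-\psi(\beta),$$
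with equality throughout at $L'=L$. Therefore
$$J=\ell\,\mathrm{Tr}L+\Phi(m)=\langle Y,\Lambda\rangle-\psi(\beta)\le s\ell.\tag{12}$$

Put $\gamma=\ell/\sqrt d$. Then $s\ell\asymp\min(\gamma,\gamma^2)$ and $sd\to\infty$. Since $0\preceq R\preceq\Lambda$, we also have $|R_{ij}|\le s/n$.

**Lemma 2.** *We have $\tau\gtrsim s$, $\|R\|_F\asymp s$ and $\beta=O(\gamma)$. If $K_0$ is balanced, then $n(R^2)_{ii}=(1+o(1))\|R\|_F^2$ uniformly in $i$.*

*Proof.* Suppose $\tau/s\to0$ along a subsequence. Since $\|R\|_F^2\le\tau s$, we get $m\to0$, and so $\beta\to0$. Then $\tau=(\ell/d)\psi'(\beta)/\beta\sim\ell/d\gtrsim s$, a contradiction. The next two claims follow from $\min(\tau,cs)\le\|R\|_F\le s$.

For the last claim, write $R^2=s^2\rho_0g(\rho_0)$, where $g(x)=\min(x,\tau/s)^2/x$ is 1-Lipschitz and vanishes at $0$. To any fixed accuracy on $[0,1]$, $g$ can be replaced by a polynomial of bounded degree and bounded coefficients, to which Definition 1 applies. The error is controlled by $|n(\rho_0q(\rho_0))_{ii}|\le\sup_{[0,1]}|q|$, valid for every function $q$. ∎

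It suffices to prove the theorem along subsequences on which $\gamma$ converges in $[0,\infty]$. There are two regimes.

- If $\gamma\to0$, then $d\gg\log^2n$ and $s\asymp\ell/d$.
- If $\gamma\gtrsim1$, then $d=O(\log^2n)$, $\ell\sim\log n$, $s\asymp d^{-1/2}$, $s\ell\gtrsim1$, and $K_0$ is balanced.

### A.3 A Completion with the Predicted Entropy

View the mask as a graph on $\{1,\dots,n\}$. Define $A_{ij}=nR_{ij}/m$ on its edges and $A_{ij}=0$ otherwise.

**Lemma 3.** *Assume $\gamma\gtrsim1$. Let $g$ be a fixed polynomial with $\inf_{\mathbb R}g>0$ and $\int g\,d\mu=1$, and put $b=\int xg\,d\mu$. Let $a_1,\dots,a_n$ satisfy $\max_i|a_i-1|\to0$. Then whp there is $B\succeq0$ with*
$$B_{ii}=a_i,\qquad B_{ij}=bA_{ij}\ \text{ on every edge},\qquad F(B)/n=\int f(g)\,d\mu+o_P(1).$$

*Proof.* We show that $g(A)$ nearly meets the constraints, and then correct it.

**Exceptional vertices.** By Lemma 2, $|A_{ij}|\le C/\sqrt d$ and $\mathbb E\sum_jA_{ij}^2\to1$ uniformly. Choose $\eta\to0$, with $\eta\ge d^{-1/4}$, so that these means lie within $\eta/2$ of $1$. Call $i$ atypical if $|\sum_jA_{ij}^2-1|>\eta$. By Bernstein's inequality, this has probability at most $2e^{-c\sqrt d}$, even conditionally on the presence of a given path ending at $i$.

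Fix $k\ge\deg g$. Call a vertex *good* if its ball of radius $k+1$ induces a tree and contains no atypical vertex. Let $U$ consist of the vertices that are not good, together with their neighbors. Counting paths and short cycles gives
$$\mathbb E|U|\le C\big(nd^{k+2}e^{-c\sqrt d}+d^C\big).$$
The following therefore hold whp.

- $|U|\le n/d^4$, by Markov's inequality.
- Every set of $u\le n/d^4$ vertices spans at most $2u$ edges. The union bound is $\sum_{1\le u\le n/d^4}(e^3d^2u/16n)^u=o(1)$.
- No two triangles share a vertex. The expected number of such pairs is $O(d^6/n)$.

Let $\bar A$ be the adjacency matrix divided by $\sqrt d$. A closed walk of length $2j$ either spans a tree with at most $j$ edges, or spans at least as many edges as vertices. Hence, for fixed $j$,
$$\mathbb E\,\mathrm{Tr}A^{2j}\le C_j\,\mathbb E\,\mathrm{Tr}\bar A^{2j}=O(n+d^j)=O(n).\tag{13}$$

**Walks at good vertices.** Root the ball around a good vertex $i$ at $i$. A walk from $i$ is determined by its sequence of depths and a choice of child at each outward step. An outward step and its return contribute a squared weight, and summing over the child gives $1+O(\eta)$. For a walk ending at a neighbor $j$, the one unmatched step contributes $A_{ij}$. Nonnegative lattice paths of length $q$ from $0$ to $0$ and from $0$ to $1$ are counted by $\mu_q$ and $\mu_{q+1}$. Thus, for $q\le k$,
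$$(A^q)_{ii}=\mu_q+O(\eta),\qquad (A^q)_{ij}=(\mu_{q+1}+O(\eta))A_{ij}.\tag{14}$$
By (13) and Cauchy–Schwarz, the other vertices contribute $o_P(n)$ to $\mathrm{Tr}A^q$. As $k$ is arbitrary, all spectral moments of $A$ converge in probability to those of $\mu$.

**Exact correction.** Let $c_0=\inf g\in(0,1]$, and let $\Pi$ be the coordinate projection onto the good vertices. Put
$$B_0=\Pi(g(A)-c_0I)\Pi\succeq0.$$
Let $E_{ij}=bA_{ij}-(B_0)_{ij}$ on edges, and $E_{ij}=0$ otherwise. By (14), $|E_{ij}|\le C|A_{ij}|$ on edges inside $U$. Every other edge has two good ends and satisfies $|E_{ij}|\le C\eta|A_{ij}|$.

Orient the edges inside $U$ with out-degrees at most $4$, by repeatedly removing a vertex of degree at most $4$. Orient the other edges arbitrarily. Put $N_{ij}=E_{ij}$ if $i\to j$, and $N_{ij}=0$ otherwise. Every row of $N$ has norm at most $\delta=C\eta$. Define
$$B_1=\delta(I+N/\delta)(I+N/\delta)^\top=\delta I+E+NN^\top/\delta\succeq0.$$

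The entries of $NN^\top/\delta$ are at most $\delta$ in absolute value, and they vanish on edges that lie in no triangle. Let $B_2$ be the restriction of $-NN^\top/\delta$ to the edges. It has at most two nonzero entries per row, so $\|B_2\|\le2\delta$.

Finally, choose the diagonal matrix $B_3$ so that $B=B_0+B_1+B_2+B_3$ has diagonal $(a_i)$. Its entries are $c_0+o(1)$ at good vertices and $1+o(1)$ elsewhere. Hence $B_2+B_3\succeq0$, and $B$ is positive semidefinite with the required entries.

**Entropy.** By Cauchy–Schwarz and (13),
$$\|B_0-(g(A)-c_0I)\|_F^2\le2\big(|U|\,\mathrm{Tr}(g(A)-c_0I)^4\big)^{1/2}=o_P(n).$$
Entrywise, $|N|\le C(\eta\bar A+\Pi_U\bar A)$, where $\Pi_U$ projects onto $U$. Hölder's inequality for Schatten norms and (13) give
$$\|N\|_{4}\le C\big(\eta\|\bar A\|_4+|U|^{1/8}\|\bar A\|_8\big)=O_P(\eta n^{1/4}).$$
So $\|NN^\top/\delta\|_F=O_P(\eta\sqrt n)$. The matrices $\delta I$, $E$, $B_2$ and $B_3-c_0I$ also have Frobenius norm $o(\sqrt n)$. Thus $\|B-g(A)\|_F^2=o_P(n)$.

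By the Hoffman–Wielandt inequality, the spectral distribution of $B$ converges in quadratic Wasserstein distance to the law of $g$ under $\mu$. Since $f$ is continuous with at most quadratic growth, the claim follows. ∎

**Lemma 4.** *$F(K^\star)/n\le J+o_P(s\ell)$.*

*Proof.* First let $\gamma\to0$. Fill the missing entries with those of $nL$. The resulting matrix is $B+P$, where
$$B=(1-s)I+d\,\Xi\circ R,\qquad P=nL+dR\succeq0.$$
By (2) and (3), $\|B-I\|=O(s\sqrt d)=o(1)$ whp, so $B+P$ is a completion.

The diagonal entries of $B-I$ are $O(s)$. The sum of its squared off-diagonal entries has mean at most $nm^2$ and variance $O(nds^4)$. Since $m^2\asymp ds^2\asymp s\ell\to0$, Taylor expansion of $f$ at $1$ gives
$$F(B)/n\le\Phi(m)+o_P(s\ell).$$
Also $\mathrm{Tr}P=n(\mathrm{Tr}L+o(s))$ and $\|B+P\|=O(ns)=O(\ell/p)$. Now apply (10) and (12).

Next let $\gamma\gtrsim1$, and pass to a subsequence on which $m\to m_0\in(0,2]$. Fix a small $\kappa>0$, and choose $\beta'$ with $\psi'(\beta')=(1-\kappa)m_0$. The density $g_*(x)=e^{\beta'x-\psi(\beta')}$ has mean $(1-\kappa)m_0$ under $\mu$, and
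$$\int f(g_*)\,d\mu=\Phi((1-\kappa)m_0)\le\Phi(m)$$
for large $n$. Approximate $g_*$ uniformly on $[-2,2]$ by a squared polynomial plus a positive constant, and normalize. This gives $g$ as in Lemma 3 such that, for large $n$,
$$0\le1-b/m\le3\kappa,\qquad\int f(g)\,d\mu\le\Phi(m)+\kappa.$$

Put $P=n(L+(1-b/m)R)$, so that $0\le P_{ii}\le s$. Apply Lemma 3 with $a_i=1-P_{ii}$. Then $B+P$ is a completion, and its norm is at most $n$. By (10),
$$F(K^\star)/n\le\Phi(m)+\kappa+(\mathrm{Tr}L+3\kappa s)\log n+o_P(1)\le J+C\kappa s\ell+o_P(s\ell).$$
Let $\kappa\to0$. ∎

### A.4 Dual Witnesses

Let $Z=0$, or let $Z=uv^\top+vu^\top$ for deterministic unit vectors with entries $O(n^{-1/2})$. For a small fixed $\varepsilon\in\mathbb R$, put
$$Q=\frac R{\|R\|_F}+\varepsilon Z,\qquad\zeta=\frac{\langle Z,R\rangle}{\|R\|_F},\qquad W_{ij}=\sqrt d\,\Xi_{ij}Q_{ij}\mathbf 1_{i\ne j}.$$
Below, constants do not depend on $\varepsilon$, but $o(\cdot)$ terms may.

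**Lemma 5.** *Whp there is a diagonal matrix $T$ such that $H=\beta W-T$ satisfies $H\preceq CI$ and*
$$\frac1n\mathrm{Tr}(T+e^H-I)\le\psi(\beta)+\varepsilon\zeta\beta\psi'(\beta)+C\varepsilon^2s\ell+o_P(s\ell).$$

*Proof.* Write $V=nQ\circ Q=V_0+\varepsilon V_1+\varepsilon^2V_2$. These matrices have entries $O(1/n)$, with $\mathbf 1^\top V_0\mathbf 1=n$ and $\mathbf 1^\top V_1\mathbf 1=2n\zeta$. The entries of $W$ above the diagonal are independent, centered and $O(d^{-1/2})$, with variances $(1-p)V_{ij}$. If $d\ge\log n$, then $\|W\|\le C$ whp by (2) and (3). If $K_0$ is balanced, the row sums of $V_0$ are uniformly $1+o(1)$ by Lemma 2.

**Case $\gamma\to0$.** Take $T=0$. We have $\mathrm{Tr}W=0$, and Chebyshev's inequality gives $\mathrm{Tr}W^2/n=1+2\varepsilon\zeta+O(\varepsilon^2)+o_P(1)$. Expand $e^{\beta W}$ to second order. The claim follows from $\psi(\beta)\sim\beta^2/2$, $\psi'(\beta)\sim\beta$ and $\beta^2=O(s\ell)$.

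**Case $\gamma\asymp1$.** Here $\beta=O(1)$ and $s\ell\asymp1$. By the standard Wigner moment calculation, the odd spectral moments of $W$ are $o_P(1)$. Up to $o_P(1)$, the moment of order $2k$ is the sum, over the $\mu_{2k}$ rooted plane trees with $k$ edges, of
$$\frac1n\sum_{i_0,\dots,i_k}\ \prod_{\text{edges }ab}V_{i_ai_b}=1+2k\varepsilon\zeta+O(C^k\varepsilon^2)+o(1).$$
This equality follows by expanding in $\varepsilon$ and summing out leaves attached by $V_0$. Since $\|W\|\le C$, we may sum the exponential series:
$$\frac1n\mathrm{Tr}\,e^{\beta W}=e^{\psi(\beta)}\big(1+\varepsilon\zeta\beta\psi'(\beta)\big)+O(\varepsilon^2)+o_P(1).$$
Take $T=\psi(\beta)I$.

**Case $\gamma\to\infty$.** We use two results from [16] on the nonbacktracking matrix $\mathcal B_{(ij),(kl)}=\hat W_{kl}\mathbf 1_{j=k}\mathbf 1_{i\ne l}$ of a real symmetric matrix $\hat W$ with zero diagonal.

- *Theorem 2.5.* Suppose the upper triangular entries are independent and centered, $\sum_j\mathbb E\hat W_{ij}^2\le1$, $\mathbb E\hat W_{ij}^2\le\kappa/n$ and $|\hat W_{ij}|\le1/q$, where $\kappa\ge1$ and $\max(2,q)\le n^{1/13}\kappa^{-1/12}$. For $x\ge0$, the spectral radius of $\mathcal B$ is at least $1+x$ with probability at most $Cn^{3-cq\log(1+x)}$.
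- *Lemma 4.1.* If $z^2\ne\hat W_{ij}^2$ for all $i,j$, then $z$ is an eigenvalue of $\mathcal B$ exactly when $\mathcal M(z)$ is singular, where
$$\mathcal M(z)_{ii}=1+\sum_j\frac{\hat W_{ij}^2}{z^2-\hat W_{ij}^2},\qquad\mathcal M(z)_{ij}=-\frac{z\hat W_{ij}}{z^2-\hat W_{ij}^2}\quad(i\neq j).$$

We first equalize the row variances. Since $V_0\succeq0$, the vector $y=-(I+V_0)^{-1}V_1\mathbf 1$ has norm $O(\sqrt n)$. The identity $y=-V_1\mathbf 1-V_0y$ then shows that its entries are bounded and that their average is $-\zeta+o(1)$. With $w=\mathbf 1+\varepsilon y$, we get
$$w_i(Vw)_i=1+O(\varepsilon^2)+o(1)\quad\text{uniformly in }i.\tag{15}$$

Put $\hat W_{ij}=\sqrt{w_iw_j}\,W_{ij}$. Apply the first result to a rescaling of $\hat W$, with $q\asymp\sqrt d$, $\kappa=O(1)$ and $x=d^{-1/4}$. Whp the spectral radius of $\mathcal B$ is below a number $\lambda\ge1$ with $\lambda=1+O(\varepsilon^2)+o(1)$.

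By the second result, $\mathcal M(z)$ is nonsingular for all $z\ge\lambda$. It tends to $I$ as $z\to\infty$, so $\mathcal M(\lambda)\succ0$. The off-diagonal entries of $\lambda\mathcal M(\lambda)$ are $-\hat W_{ij}+O(d^{-1/2}\hat W_{ij}^2)$. Bounding the error matrix by the diagonal matrix of its absolute row sums gives
$$\hat W\preceq\lambda I+(1+o(1))\,\mathrm{diag}\Big(\sum_j\hat W_{ij}^2\Big).$$
Equivalently,
$$W\preceq T':=\mathrm{diag}\Big(\frac\lambda{w_i}+(1+o(1))\sum_jw_jW_{ij}^2\Big).$$
By Chebyshev's inequality and (15),
$$\frac1n\mathrm{Tr}T'=\frac2n\sum_i\frac1{w_i}+O(\varepsilon^2)+o_P(1)=2(1+\varepsilon\zeta)+O(\varepsilon^2)+o_P(1).$$

Take $T=\beta T'$, so that $H\preceq0$ and $\mathrm{Tr}(e^H-I)\le0$. Here $\beta=O(s\ell)$, $s\ell\to\infty$ and $\psi'(\infty)=2$. Hence $2\beta-\psi(\beta)$ and $2\beta-\beta\psi'(\beta)$ are both $o(s\ell)$, which proves the claim. ∎

### A.5 Proof of Theorem 2

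Split the spectrum of $K^\star$ at $1/p$:
$$K^\star=B_\star+nL_\star,\qquad B_\star=\min(K^\star,1/p).$$
Since $f$ is convex and $f'(1/p)=\ell$,
$$F(K^\star)\ge F(B_\star)+n\ell\,\mathrm{Tr}L_\star.\tag{16}$$
By Lemma 4 and (12), whp $\mathrm{Tr}L_\star\le2s$ and $F(B_\star)\le2ns\ell$.

**The small eigenvalues.** The function
$$\frac{f(x)}{(x-1)^2}=\int_0^1\frac{1-u}{1+u(x-1)}\,du$$
is decreasing, so it is at least $p(\ell-1)$ on $[0,1/p]$. Therefore, whp,
$$\|\rho^\star-I/n-L_\star\|_F^2=\frac{\|B_\star-I\|_F^2}{n^2}\le\frac{F(B_\star)}{n^2p(\ell-1)}=O(s/d)=o(s^2).\tag{17}$$
It remains to identify $L_\star$ and the entropy.

**The dual bound.** Take $H$ from Lemma 5. Since $K^\star$ has unit diagonal and $H\preceq CI$,
$$\langle H,B_\star\rangle\ge\beta\langle W,K^\star\rangle-\mathrm{Tr}T-O(ns).$$
Because $K^\star=K$ on $\Omega$ and $\Xi=-1$ elsewhere,
$$\langle W,K^\star\rangle=\langle W,K\rangle+\sqrt d\,\langle Q,K-K^\star\rangle.$$
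The first term is centered with variance $O(ns^2)$. In the second, $(K-K^\star)/n$ differs from $\Lambda-L_\star$ by at most $1/d$ in operator norm. As $\|Q\|_1=O(1)$ and $\beta\sqrt d=O(\ell)$, we obtain
$$\frac\beta n\langle W,K^\star\rangle=\beta\sqrt d\,\langle Q,\Lambda-L_\star\rangle+o_P(s\ell).$$

Now $\beta\sqrt d\,Q=Y+\varepsilon\beta\sqrt d\,Z$ and $\zeta\psi'(\beta)=\sqrt d\langle Z,R\rangle$. Combining (11), (12), (16) and Lemma 5 gives
$$\frac{F(K^\star)}n\ge J+\langle\ell I-Y,L_\star\rangle+\varepsilon\beta\sqrt d\,\langle Z,L-L_\star\rangle-C\varepsilon^2s\ell-o_P(s\ell).\tag{18}$$
The term $\langle\ell I-Y,L_\star\rangle$ is nonnegative. Taking $\varepsilon=0$ and using Lemma 4 proves the entropy formula. It also shows that
$$\langle I-R/\tau,L_\star\rangle=o_P(s).$$

**The large eigenvalues.** Let $\Pi$ be the spectral projection of $\Lambda$ onto $[\tau/2,\infty)$. Its rank is at most $2s/\tau=O(1)$, and we may assume it is constant along the subsequence. Since $I-R/\tau\succeq(I-\Pi)/2$,
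$$\|(I-\Pi)L_\star\|_F^2\le\|L_\star\|\,\mathrm{Tr}((I-\Pi)L_\star)=o_P(s^2).$$
Also $L=\Pi L\Pi$. It therefore suffices to show that $\|\Pi(L-L_\star)\Pi\|_F=o_P(s)$.

This is trivial if $\Pi=0$. Otherwise $\|R\|_F\ge\tau/2$, so $\beta\sqrt d\ge\ell/2$. A unit eigenvector $u$ of $\Lambda$ in the range of $\Pi$ satisfies $(\tau/2)u_i^2\le\Lambda_{ii}=s/n$. We may thus use $Z=uv^\top+vu^\top$ for any two such eigenvectors. Applying (18) with both signs of $\varepsilon$, together with Lemma 4, gives
$$|\langle Z,L-L_\star\rangle|\le C|\varepsilon|s+o_P(s).$$
Since $\varepsilon$ is arbitrary and the rank is bounded, $\|L-L_\star\|_F=o_P(s)$. Together with (17), this proves the theorem. ∎

### A.6 Remaining Proofs and Details for the Examples

*Proof of Corollary 2.* The observed off-diagonal part of $\rho^\star$ has Frobenius norm $O_P(s\sqrt p)$. By Theorem 2, the imputed entries of $K^\star$ have root mean square $\|L\|_F+o_P(s)$, and $\|\rho^\star-\rho_K\|_F=\|R\|_F+o_P(s)$. Since $L$ has bounded rank, the completion is blank exactly when $\limsup\|\Lambda\|/\tau\le1$.

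In part 1, $\beta\to0$, so $\tau=(\ell/d)\psi'(\beta)/\beta\sim\ell/d$. Also $\|\rho_K\|\sim\|\Lambda\|$, because $ns\to\infty$.

In part 2, we always have $m\le\min(2,\sqrt d\|\Lambda\|_F)$. If $\tau\ge\|\Lambda\|$, then $R=\Lambda$. Otherwise $\|R\|_F\ge\tau$, so $\beta\ge\gamma\to\infty$ and $m\to2$. Hence
$$m=\min(2,\sqrt d\|\Lambda\|_F)+o(1),$$
which is the error formula. The threshold follows from $\|\rho_K\|_F\sim\|\Lambda\|_F$ and
$$(\|\Lambda\|_F-\|R\|_F)^2\le\|L\|_F^2\le\|\Lambda\|_F^2-\|R\|_F^2.\qquad∎$$

*Proof of Proposition 1.* Among all matrices that agree with $K$ on $\Omega$, the unique one of least Frobenius norm is
$$\omega\circ K=(1-s)I+spK_0+sp\,\Xi\circ K_0.$$
By (2) and (3), its least eigenvalue is whp at least $1-s-Cs\sqrt d\ge0$. It is therefore a completion. ∎

**Effective dimension of the Gaussian kernel.** For $x\ge1$ we have $\log x\le(1+\log x)(1-1/x)$. With $\lambda=t/(1-t)$, it follows that
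$$h\preceq\log(K/t)\preceq(1+\log(n/t))\,K_0(K_0+\lambda I)^{-1}.$$
The $i$th diagonal entry of $K_0(K_0+\lambda I)^{-1}$ is the ridge leverage score
$$\sup_{\varphi\ne0}\frac{\varphi(x_i)^2}{\sum_j\varphi(x_j)^2+\lambda\|\varphi\|_{\mathcal H}^2},$$
where $\mathcal H$ is the reproducing kernel Hilbert space.

On $[0,1]^k$, the Taylor remainder of $\varphi$ of order $j$ is at most $C^j\|\varphi\|_{\mathcal H}/\sqrt{j!}$. For large $n$, $\varphi$ is therefore within $\|\varphi\|_{\mathcal H}/n$ of a polynomial $q$ of degree $\lceil\log n\rceil$. By Markov's polynomial inequality, $|q|\ge\frac12\max|q|$ on some cell of a fixed grid of mesh $c/\log^2n$. Whp every cell contains at least $cn/\log^{2k}n$ sample points. Hence every leverage score is $O(\log^{2k}n/n)$, and $r=O(\log^{2k+1}n)$.

**Balance on the sphere.** Fix a continuous normalized rotation-invariant kernel on a sphere, and take independent uniform points. By symmetry, the conditional mean of $n(\rho_0^k)_{ii}$ given $x_i$ depends on neither $i$ nor $x_i$. Changing any other point changes this quantity by $O(k/n)$. McDiarmid's inequality and a union bound give Definition 1 almost surely. Moreover, $\|\rho_0\|\ge\mathrm{Tr}\rho_0^2$, which converges to the mean squared kernel value, a positive number. So Theorem 2 applies conditionally on the points.
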